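\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\XP}{\mathit{XP}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\done}{\hfill$\square$}

\title{What an Explanation Leaves Out: The Privacy--Size Trade-off for Abductive Explanations, up to a Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An abductive explanation justifies a decision by disclosing some features of an individual. It can also betray the features that it omits, because they influence which explanation is chosen. We ask how long a true and logically sufficient explanation must be if every omitted feature is to enjoy $\varepsilon$-differential privacy, with the model left unchanged. Consider models on Boolean features whose subset-minimal explanations, for all outcomes, have at most $k\ge2$ literals. In the worst case over these models, $k$ literals suffice if and only if $\varepsilon\ge\ln(k+1)$. This threshold is attained by the standard deletion algorithm, run in a secret random order. Below the threshold, explanations may have to include logically redundant literals. We prove that their optimal worst-case size lies between $k^2e^{-\varepsilon}/8$ and $O((1+\varepsilon)k^2e^{-\varepsilon})$. The upper bound holds for every individual and every output, and it does not depend on the number of features.
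\end{abstract}

\section{Introduction}

An abductive explanation is a set of facts about an individual that logically entails the decision made by a model~\citep{shih,ignatiev}. Anyone who has the model can check it, and it usually mentions only part of the individual's record. It therefore looks like a good way to make decisions accountable while keeping the rest of the record confidential.

\citet{sonna} put this idea to work in auditing. They show that a decision does not give away a sensitive literal exactly when some explanation that avoids the literal could apply to the individual. Behind their audit lies a wider question, which they present as a dilemma between utility, transparency and privacy: how much of a decision's rationale can safely be disclosed?

Their observer sees the decision and some open features. Once the observer also sees an explanation, a new channel appears. An individual may have many explanations, and the one returned depends on features that it does not mention. Section~\ref{sec:example} shows that, in the running example of \citet{sonna}, an explanation satisfying their protection criterion can reveal an omitted feature with certainty. Perturbing the published literals does not help, since the result need no longer be true or sufficient.

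This leads to the question of the present paper: \emph{if decisions and explanations must remain exactly correct, how much must an explanation disclose in order to protect what it leaves out?}

Call an explainer $\lambda$-private if changing one omitted feature changes the probability of any explanation by a factor of at most $\lambda=e^{\varepsilon}$. Say that a model has \emph{width} at most $k$ if all its subset-minimal explanations, for all outcomes, have at most $k$ literals. Let $K(k,\lambda)$ be the least $K$ such that every model of width at most $k$, on any number of Boolean features, has a $\lambda$-private explainer that always returns a true and sufficient set of at most $K$ literals.

\begin{theorem}[Privacy--size trade-off]\label{thm:main}
There is an absolute constant $C$ such that the following holds for all integers $k\ge2$ and all real $\lambda\ge1$.
\begin{enumerate}
\item[(a)] $K(k,\lambda)=k$ if and only if $\lambda\ge k+1$.
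\item[(b)] If $\lambda\le k+1$, then
\[
\frac{k^2}{8\lambda}\;\le\;K(k,\lambda)\;\le\;C\,\frac{k^2\ln(2\lambda)}{\lambda}.
\]
\end{enumerate}
\end{theorem}

Thus, over the whole range in which privacy has a cost, the size of the explanation times the permitted likelihood ratio is $k^2$, up to a factor $O(\ln(2\lambda))$.

Section~\ref{sec:background} reviews earlier work and Section~\ref{sec:prelim} sets up the framework. The proof of Theorem~\ref{thm:main} consists of three contributions.
\begin{enumerate}
\item We show that deletion in a secret random order is $(k+1)$-private on models of width at most $k$. If the order is reused for many explanations, the likelihood ratio is at most one plus the total number of features disclosed (Section~\ref{sec:minimal}).
\item We show that this ratio is optimal for explanations of size $k$, and that ratio $\lambda$ forces size $k^2/(8\lambda)$ on some models (Section~\ref{sec:lower}).
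\item As the main step, we construct an explainer that meets this lower bound, up to the logarithmic factor, on every model of width at most $k$ (Sections~\ref{sec:rivals}--\ref{sec:size}).
\end{enumerate}

\section{Background}\label{sec:background}

It is well known that a rule for withholding information can itself be informative. Examples include denials in query auditing~\citep{kenthapadi} and minimality attacks on anonymized tables~\citep{wong}. \citet{tran} reduce the number of features that an individual must reveal to obtain a prediction. Our concern is what the choice of revealed features says about the others.

Differential privacy~\citep{dwork} has been applied to explanations in order to protect training data, explanation datasets or graph edges~\citep{patel,allana,yao}. We protect the individual being explained and require the explanation to be exactly true. The disclosed features must therefore be exempt from the guarantee. The closest definitions that we know are those of \citet{livni}, who relax differential privacy for a small set of data points that the algorithm may select, and study learning under this relaxation. One-sided differential privacy~\citep{kotsogiannis} also permits the release of true records. Our definition applies the same kind of exemption to features, and we do not claim the idea of an exemption as new.

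In query complexity, sufficient explanations are called certificates. The classical quadratic bound on decision-tree depth in terms of certificate size~\citep{blum,tardos} gives $K(k,1)\le k^2$; we recall the argument in Lemma~\ref{lem:tree}. This is the best earlier general upper bound that we know, and it does not improve as $\lambda$ grows. For binary decisions, the width is the largest size of a prime implicant or prime implicate. These sizes also govern hazard-free certificate complexity~\citep{benson}.

Our proofs borrow several ideas. The analysis of random deletion is related to the permutation proof of the set-pair inequality~\citep{bollobas,katona}. The main explainer internally uses randomized response~\citep{warner}, and its accounting is inspired by searching with a bounded number of lies~\citep{rivest}. Lemma~\ref{lem:repair} uses the encoding method of \citet{alweiss} and \citet{park}. The counting step in Lemma~\ref{lem:witness} is a weighted set-pair argument in the style of \citet{tuza}.

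\section{Preliminaries and Description of the Framework}\label{sec:prelim}

\subsection{Notation}

We largely follow the notation of \citet{sonna}.
\begin{itemize}
\item $V=[n]=\{1,\dots,n\}$ is the set of features and $X=\{0,1\}^n$ is the set of individuals. An individual is also viewed as a set of literals. Its restriction to $S\subseteq V$ is written $x|_S$.
\item $\Delta:X\to D$ is the decision process, or model. It may have any number of outcomes.
\item A \emph{property} $\XP$ is a consistent set of literals, and $\vars(\XP)$ is its set of features. It \emph{omits} all other features.
\item $\XP$ is \emph{valid for the decision $d$} if $\Delta(z)=d$ for every individual $z\supseteq\XP$. It is a \emph{valid explanation of $x$} if $\XP\subseteq x$ and it is valid for $\Delta(x)$. It is \emph{minimal} if no proper subset is valid.
\item A set $S\subseteq V$ is \emph{sufficient} for $x$ if $x|_S$ is a valid explanation of $x$. This depends on $x$ only through $x|_S$. Supersets of sufficient sets are sufficient.
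\item The \emph{width} of $\Delta$ is the largest size of a minimal valid explanation of any individual. If the width is at most $k$, every sufficient set contains a sufficient set of size at most $k$.
\end{itemize}

The only external result that we use is \emph{Harris's inequality}~\citep{harris}. If $F$ and $G$ are bounded, coordinatewise nondecreasing functions of finitely many independent real random variables, then $\mathbb E[FG]\ge\mathbb E[F]\,\mathbb E[G]$. The inequality is reversed if one of the two functions is nonincreasing instead.

\subsection{Access Levels and Framework Assumptions}

\paragraph{Explainer Role.}
The explainer knows $\Delta$ and $x$ and has secret randomness. It publishes one explanation and cannot alter the decision.

\begin{definition}[Explainer]
An \emph{explainer} for $\Delta$ is a randomized map $\Ex$ such that, for every $x$, the output $\Ex(x)$ is a valid explanation of $x$ with probability one. The output need not be minimal. The \emph{size} of $\Ex$ is the largest size of an output that has positive probability for some $x$.
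\end{definition}

\paragraph{Observer Role.}
The observer knows $\Delta$ and the explainer's algorithm, and sees the published explanation. The observer may also know an open profile $x|_O$. We do not assume that the explainer knows the set $O$.

\subsection{Privacy of the Omitted Features}

\begin{definition}[Private explainer]\label{def:private}
An explainer $\Ex$ is \emph{$\lambda$-private} if
\[
\Pr[\Ex(x)=\XP]\le\lambda\,\Pr[\Ex(x')=\XP]
\]
for every property $\XP$ and all individuals $x,x'\supseteq\XP$ that differ in exactly one feature.
\end{definition}

This is the inequality of $\varepsilon$-differential privacy, with $\varepsilon=\ln\lambda$, required for each feature that the output omits.

To interpret it, suppose that the features are independent, as \citet{sonna} assume. Let $s\notin O\cup\vars(\XP)$ be a feature whose two values both have positive probability. The two likelihoods
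\[
\Pr\bigl[x|_O=o,\ \Ex(x)=\XP\ \big|\ x_s=b\bigr],\qquad b=0,1,
\]
are averages over the same distribution of the other features, and corresponding terms are within a factor $\lambda$ of each other. So the observer's odds on $x_s$ move by a factor of at most $\lambda$, whatever the open profile is. In particular, $x_s$ can never be deduced.

\section{Privacy of Minimal Explanations}\label{sec:minimal}

We begin with the usual way of computing a minimal explanation. Algorithm~\ref{alg:deletion} examines the features one at a time and drops each one that it can~\citep{ignatiev}.

\begin{algorithm}[h]
\caption{Deletion}\label{alg:deletion}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\Delta$, $x$, and distinct times $u_1,\dots,u_n$
\STATE $S\gets V$
\FOR{each feature $i$, in increasing order of $u_i$}
\STATE \textbf{if} $S\setminus\{i\}$ is sufficient for $x$ \textbf{then} $S\gets S\setminus\{i\}$
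\ENDFOR
\STATE \textbf{return} $x|_S$
\end{algorithmic}
\end{algorithm}

\subsection{Running Example}\label{sec:example}

\begin{example}
In the example of \citet{sonna}, a tutor receives a supplement according to
\[
\Delta=(\mathsf D\land(\mathsf E\lor\mathsf H))\lor\mathsf S .
\]
Experience $\mathsf E$ and diploma $\mathsf D$ are open, while sickness $\mathsf S$ and extra hours $\mathsf H$ are private. We take $\mathsf H$ as the sensitive literal and consider
\[
x=\neg\mathsf E\land\neg\mathsf D\land\neg\mathsf S\land\mathsf H,
\qquad
x'=\neg\mathsf E\land\neg\mathsf D\land\neg\mathsf S\land\neg\mathsf H .
\]
Both tutors are refused, so the decision does not leak $\mathsf H$ for $x$.

Run Algorithm~\ref{alg:deletion} in the order $\mathsf D,\mathsf E,\mathsf S,\mathsf H$. It returns $\neg\mathsf D\land\neg\mathsf S$ for $x$ and $\neg\mathsf E\land\neg\mathsf S\land\neg\mathsf H$ for $x'$. The first explanation avoids the sensitive literal, so it is a leakage-protected potentially applicable explanation in the terminology of \citet{sonna}. Yet an observer who sees it together with the open profile can rule out $x'$, and so learns $\mathsf H$.

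Now use a secret uniformly random order. Then $x'$ also receives $\neg\mathsf D\land\neg\mathsf S$ unless $\mathsf D$ precedes both $\mathsf E$ and $\mathsf H$. The likelihood ratio falls from infinity to $3/2$.
\end{example}

\subsection{Connection between Deletion Order and Leakage}

The next lemma describes exactly what an output of Algorithm~\ref{alg:deletion} says about the individual.

\begin{lemma}\label{lem:char}
Let $\XP$ be a valid explanation of $x$. Algorithm~\ref{alg:deletion} returns $\XP$ if and only if, for every $i\in\vars(\XP)$, the set
\begin{equation}\label{eq:tested}
\bigl(\vars(\XP)\setminus\{i\}\bigr)\cup\{j:u_j>u_i\}
\end{equation}
is not sufficient for $x$.
\end{lemma}

\paragraph{Proof:}
Suppose that, among the features examined so far, the algorithm has retained exactly those of $\XP$. Let $i$ be the next feature. If $i\notin\vars(\XP)$, it is dropped, because the remaining set contains $\vars(\XP)$. If $i\in\vars(\XP)$, the set tested is \eqref{eq:tested}, and $i$ is retained exactly when this set is not sufficient. The claim follows by induction along the order.\done

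\subsection{Privacy Guarantee for Random Deletion}

We state the guarantee for a \emph{session}. The observer asks for explanations of the same individual under models $\Delta_1,\dots,\Delta_m$, each chosen as a function of the previous answers. The times $u_i$ are drawn once, independently and uniformly from $[0,1]$. They are kept secret and used in all $m$ runs of Algorithm~\ref{alg:deletion}.

\begin{theorem}\label{thm:deletion}
Let $\omega=(\XP_1,\dots,\XP_m)$ be a sequence of answers and let $T=\bigcup_a\vars(\XP_a)$. If $x$ and $x'$ differ only on a set $J$ disjoint from $T$, then
\[
\Pr[\omega\mid x]\le\binom{|T|+|J|}{|J|}\Pr[\omega\mid x'].
\]
In particular, random deletion is a $(k+1)$-private explainer of size at most $k$ for every model of width at most $k$.
\end{theorem}

\paragraph{Proof:}
We may assume that $\Pr[\omega\mid x]>0$. The sequence $\omega$ determines the models asked about, and each $\XP_a$ is a valid explanation of both $x$ and $x'$ under $\Delta_a$. Let $A_x$ be the event that the session on $x$ gives $\omega$. By Lemma~\ref{lem:char}, $A_x$ says that, for each $a$, none of the sets \eqref{eq:tested} associated with $\XP_a$ is sufficient for $x$ under $\Delta_a$. The same description holds for $A_{x'}$.

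Let $G$ be the event that all features of $J$ precede all features of $T$. On $G$, none of the sets \eqref{eq:tested} meets $J$. Hence $A_x\cap G=A_{x'}\cap G$.

Generate the times of $T$ by drawing $|T|$ independent uniform values, sorting them, and assigning them to $T$ according to an independent uniform ranking $\sigma$. Fix $\sigma$. Raising one of the drawn values weakly raises all times in $T$ and preserves their relative order. This can only shrink the sets \eqref{eq:tested}, and so can lowering the time of a feature outside $T$. Both operations therefore preserve $A_x$, and they also preserve $G$. Harris's inequality, applied to the drawn values and to the negatives of the other times, gives
\[
\Pr[A_x\cap G\mid\sigma]\ge\Pr[A_x\mid\sigma]\,\Pr[G\mid\sigma]
=\Pr[A_x\mid\sigma]\binom{|T|+|J|}{|J|}^{-1}.
\]
Average over $\sigma$ and use $\Pr[A_{x'}]\ge\Pr[A_x\cap G]$. For the last claim, take $m=|J|=1$ and note that the output is minimal, so $|T|\le k$.\done

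\medskip
For one omitted feature and $m$ explanations of size at most $k$, the privacy loss is at most $\ln(1+mk)$. Adding up the separate losses would give $m\ln(k+1)$. The proof uses only that sufficiency is preserved under supersets and depends only on $x|_S$. So Theorem~\ref{thm:deletion} also holds for non-Boolean features, and when validity is defined relative to constraints that $x$ and $x'$ both satisfy.

\section{The Privacy--Size Trade-off for a Decision Process}\label{sec:tradeoff}

We now ask for a ratio smaller than $k+1$. We first show what this must cost. We then describe an explainer, prove its privacy, bound its size, and discuss its running time.

\subsection{Lower Bounds}\label{sec:lower}

The conjunction of $k$ features shows that $K(k,\lambda)\ge k$ for every $\lambda$.

\begin{lemma}\label{lem:threshold}
If $k\ge2$ and $\lambda<k+1$, then $K(k,\lambda)>k$.
\end{lemma}

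\paragraph{Proof:}
Take $k+1$ features and accept when at least $k$ of them equal $1$. Minimal explanations consist of $k$ ones or of two zeros, so the width is $k$. On an individual with a single zero, an explainer of size $k$ must return the $k$ ones. If the explainer is $\lambda$-private, each of these $k+1$ explanations has probability at least $1/\lambda$ on the all-ones individual. Hence $\lambda\ge k+1$.\done

\begin{lemma}\label{lem:lower}
For all $k\ge2$ and $\lambda\ge1$ there is a model of width at most $k$ on which every $\lambda$-private explainer returns, for some individual, at least $k^2/(8\lambda)$ literals in expectation.
\end{lemma}

\paragraph{Proof:}
Let $t=\lfloor2\lambda\rfloor$. If $t\ge k$, then $k^2/(8\lambda)\le k$ and the conjunction suffices. Otherwise let $m=\lfloor k/t\rfloor\ge k/(4\lambda)$. Take $m$ disjoint blocks of $k$ features, and accept when every block contains at least $t$ ones. A minimal explanation consists either of $t$ ones from each block or of $k-t+1$ zeros from one block. So the width is at most $k$.

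Choose $x$ uniformly among the individuals with exactly $t$ ones in each block. Every valid explanation of $x$ contains all its ones. Fix a block, choose a zero $s$ of $x$ uniformly in that block, and obtain $x'$ by changing $s$ to $1$. Given $x'$, the feature $s$ is uniform among the $t+1$ ones of the block. A valid explanation of $x'$ omits at most one of them. Summing Definition~\ref{def:private} over the explanations that omit $s$ gives
\[
\Pr[\Ex(x)\text{ omits }s]\le\lambda\Pr[\Ex(x')\text{ omits }s]\le\frac{\lambda}{t+1}<\frac12 .
\]
Thus $\mathbb E|\Ex(x)|\ge m\bigl(t+(k-t)/2\bigr)\ge mk/2\ge k^2/(8\lambda)$, and some individual attains at least this average.\done

\subsection{From Perfect Privacy to a Privacy Budget}\label{sec:rivals}

From now on $\Delta$ has width at most $k$. Fix an individual $x$ and let $d=\Delta(x)$.

\begin{definition}[Rival]
A \emph{rival} is a property $c$ with at most $k$ literals that is valid for some decision other than $d$. We write $B(c)$ for the set of features on which $c$ contradicts $x$.
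\end{definition}

The family of rivals depends on $x$ only through $d$. We use two facts about it.
\begin{itemize}
\item[(F1)] \emph{Every sufficient set $S$ meets $B(c)$ for every rival $c$.} Otherwise some individual would contain both $x|_S$ and $c$, and would receive two decisions. In particular, $B(c)\neq\emptyset$.
\item[(F2)] \emph{If $V\setminus Z$ is not sufficient, then some rival $c$ has $B(c)\subseteq Z$.} Indeed, some individual agrees with $x$ outside $Z$ and receives another decision. Take a minimal explanation of that individual.
\end{itemize}

Fix an order on all properties, independent of $x$. The classical decision-tree argument reads as follows.

\begin{lemma}\label{lem:tree}
$K(k,1)\le k^2$.
\end{lemma}

\paragraph{Proof:}
Start with $R=\emptyset$. While $R$ is not sufficient, take the first rival consistent with $x|_R$, which exists by (F2), and add its features to $R$. Then return $x|_R$. By (F1), each iteration adds a new member of any fixed minimal sufficient set, so there are at most $k$ iterations. Every individual containing the output has the same decision and the same run. The explainer is therefore $1$-private.\done

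\medskip
To disclose less, we let the explainer look freely at a noisy copy $y$ of $x$. It also secretly sets aside a random set $W$ containing about a $1/\lambda$ fraction of the features, including all those on which $y$ is wrong. If $V\setminus W$ happens to be sufficient, an explanation can be chosen inside it. In general about $k/\lambda$ features of $W$ must be restored first, and the difficulty is to find them without consulting undisclosed features.

Our explainer runs a deletion process on $W$ and uses $y$ to judge which deletions are safe. A rival that is close to $y$ raises an alarm, which is examined by disclosing a few features. A false alarm always makes progress toward disclosing a sufficient set, so there cannot be many of them.

\subsection{An Explainer with a Prescribed Ratio}\label{sec:algorithm}

Fix an integer $\ell$ with $2\le\ell\le k$ and put
\[
p=\frac1\ell,\qquad \tau=\Bigl\lceil\frac k\ell\Bigr\rceil,\qquad h=17\tau,\qquad \theta=23\,\tau\lceil\log_2\ell\rceil .
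\]
Note that $k\le\ell\tau\le2k$.

Each feature independently receives one of three \emph{marks}. It is \emph{clean} with probability $1-p$, \emph{flipped} with probability $p(1-p)$, and \emph{masked} with probability $p^2$. Let $W$ be the set of flipped or masked features. Obtain $y$ from $x$ by negating the flipped features only.

Algorithm~\ref{alg:trial} maintains a set $R$ of features that will be disclosed and a set $P\subseteq R$ of \emph{kept} features. In round $t$ it considers doing without the features of
\[
Z_t=(W\cap[t])\setminus P,
\]
where $P$ has its value at the start of the round.

\begin{definition}[Threat]
During round $t$, a rival $c$ is a \emph{threat} if, for the current set $R$,
\begin{itemize}
\item[(T1)] $B(c)\cap R\subseteq Z_t$, and
\item[(T2)] $c$ contradicts $y$ on at most $\theta$ features outside $R$.
\end{itemize}
\end{definition}

\begin{algorithm}[h]
\caption{One trial of the private explainer}\label{alg:trial}
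\begin{algorithmic}[1]
\STATE \textbf{Input}: $\Delta$, $x$, $k$, $\ell$
\STATE Draw the marks. Set $R\gets\emptyset$, $P\gets\emptyset$, and a counter for each feature to $0$.
\FOR{$t=1,\dots,n$}
\WHILE{a threat exists and this round has made fewer than $\ell$ steps}
\STATE Let $c$ be the first threat.
\STATE Add to $R$ the features outside $R$ on which $c$ contradicts $y$.
\STATE Increment the counters of $\vars(c)$. Add to $R$ each feature whose counter reaches $\ell$.
\ENDWHILE
\STATE \textbf{if} this round made $\ell$ steps \textbf{then} add $t$ to $P$ and to $R$
\ENDFOR
\STATE $U\gets R\cup(V\setminus W)$
\STATE \textbf{if} $U$ is not sufficient \textbf{then fail}
\STATE $S\gets$ the lexicographically least sufficient subset of $U$
\STATE \textbf{if} $|R\cup S|>36k\theta$ \textbf{then fail else return} $x|_{R\cup S}$
\end{algorithmic}
\end{algorithm}

A \emph{step} is one execution of the body of the while loop. Sets are compared lexicographically through their indicator vectors. Thus $S$ is the result of deletion in the order $1,\dots,n$, started from $U$. It is minimal, so $|S|\le k$.

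The explainer repeats independent trials until one succeeds, and publishes only the explanation returned by that trial.

\begin{theorem}\label{thm:upper}
For every model of width at most $k$ on Boolean features and every integer $2\le\ell\le k$, this explainer is $2(\ell+1)$-private and has size at most $36k\theta=O(k^2(\log\ell)/\ell)$. It makes at most two trials in expectation.
\end{theorem}

Every output is a valid explanation of the stated size by construction. It remains to show that a trial is private and that it succeeds with probability at least $1/2$.

\subsection{Privacy of a Trial}

Let $q_x(\XP)$ be the probability that a trial on $x$ returns $\XP$.

\begin{lemma}\label{lem:privacy}
If $x,x'\supseteq\XP$ differ only in the feature $s$, then $q_x(\XP)\le(\ell+1)\,q_{x'}(\XP)$.
\end{lemma}

\paragraph{Proof:}
Note that $\XP$ omits $s$. If $\XP$ is not valid, both sides are zero. Otherwise $x$ and $x'$ have the same decision, and hence the same rivals.

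Fix the marks of all features other than $s$, and fix the value of $y_s$. This determines $y$. Exactly three scenarios are compatible with these data. In two of them, the input is the individual that agrees with $y_s$, and $s$ is clean or masked. In the third, the input is the other individual and $s$ is flipped.

Condition (T1) involves only the marks and true values of features in $R$, and condition (T2) involves only $y$ and $R$. So the three runs of the for loop coincide as long as $s\notin R$. If $s$ enters $R$, it does so in all three, and none returns $\XP$. Otherwise they end with the same set $R$.

In that case, the masked and flipped scenarios have the same set $U$, which omits $s$, and the same values on $U$. They therefore have the same result. The clean scenario has $U\cup\{s\}$ in place of $U$. If it returns $\XP$, its set $S$ omits $s$. Then $S$ is also the least sufficient subset of $U$, and the other two scenarios return $\XP$ too.

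Let $a\in\{0,1\}$ indicate that the clean scenario returns $\XP$, and let $b\in\{0,1\}$ indicate that the other two do. We have shown that $a\le b$. Apart from the common probability of the other marks, the two individuals receive the contributions
\[
(1-p)a+p^2b\qquad\text{and}\qquad p(1-p)b .
\]
If $b=0$, both vanish. If $b=1$, the first divided by the second lies between
\[
\frac{p}{1-p}=\frac1{\ell-1}
\qquad\text{and}\qquad
\frac1p+\frac p{1-p}\le\ell+1 .
\]
Summing over the other marks and over $y_s$ proves the lemma.\done

\subsection{Success of a Trial}\label{sec:size}

Fix $x$. The algorithm's choices depend on the marks, so we cannot treat the sets that it examines as independent of them. We instead prove two statements that hold simultaneously for all the choices it might make. Neither involves $n$.

\begin{definition}[Repair]
A \emph{repair} of $W$ is an inclusion-minimal set $N\subseteq W$ such that $(V\setminus W)\cup N$ is sufficient.
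\end{definition}

\begin{lemma}\label{lem:repair}
With probability at least $3/4$, every repair of $W$ has fewer than $8\tau$ features.
\end{lemma}

\paragraph{Proof:}
For each set $W'$ whose complement is sufficient, fix a sufficient set $S(W')\subseteq V\setminus W'$ of size at most $k$. Let $N$ be a repair of $W$ and put $W'=W\setminus N$. Then $N\subseteq S(W')$, because a member of $N$ outside $S(W')$ could be removed from the repair.

The map $(W,N)\mapsto(W',N)$ is injective. Each feature lies in the random set independently with probability $p$, so the probability of drawing $W$ is $(p/(1-p))^{|N|}$ times that of drawing $W'$. Summing over $W'$ and over $N\subseteq S(W')$ gives
\[
\mathbb E\sum_{N\text{ repair of }W}2^{|N|}
\le\Bigl(1+\frac{2p}{1-p}\Bigr)^{k}\le e^{4k/\ell}\le2^{6\tau}.
\]
By Markov's inequality, a repair of size at least $8\tau$ exists with probability at most $2^{-2\tau}\le1/4$.\done

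\medskip
The second statement says that, as long as few features have been kept, an unsafe deletion is visible in $y$.

\begin{lemma}\label{lem:witness}
With probability at least $3/4$, the following holds for all $t\in[n]$ and all $P\subseteq V$ with $|P|\le h$. If the complement of $Z=(W\cap[t])\setminus P$ is not sufficient, then some rival $c$ has $B(c)\subseteq Z$ and contradicts $y$ on at most $\theta$ features.
\end{lemma}

\paragraph{Proof:}
For this proof only, order the rivals by increasing $\max B(c)$, with a fixed rule for ties. This order depends on $x$ but not on the marks. For $Y\subseteq V$, let $\varphi(Y)$ be the earliest rival with $B(c)\subseteq Y$, if there is one. Define
\[
\mathcal C(W)=\{\varphi(W\setminus P): |P|\le h\text{ and }\varphi(W\setminus P)\text{ exists}\}.
\]
Suppose that the complement of $Z=(W\cap[t])\setminus P$ is not sufficient. By (F2), some rival has its conflict set inside $W\setminus P$ and inside $[t]$. By the choice of order, $c=\varphi(W\setminus P)$ then exists and satisfies $B(c)\subseteq Z$. Let $\delta(c)$ be the number of features on which $c$ contradicts $y$. It is enough to show that, with probability at least $3/4$, all $c\in\mathcal C(W)$ have $\delta(c)\le\theta$.

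\emph{The family $\mathcal C(W)$ is small.} Fix $W$, and let an auxiliary set $Q$ contain each feature independently with probability $p$. Suppose that $c=\varphi(W\setminus P)$ with $|P|\le h$. Then $P\cap B(c)=\emptyset$, and $\varphi(W\setminus Q)=c$ whenever $Q$ contains $P$ and avoids $B(c)$. This has probability at least $p^h(1-p)^k\ge\ell^{-h}4^{-\tau}$, since $(1-1/\ell)^\ell\ge1/4$. The events $\varphi(W\setminus Q)=c$ are disjoint for different $c$. Hence, for every $W$,
\begin{equation}\label{eq:count}
|\mathcal C(W)|\le\ell^{h}4^{\tau}.
\end{equation}

\emph{Membership in $\mathcal C(W)$ does not favor errors.} Fix a rival $c$, and write $B=B(c)$ and $A=\vars(c)\setminus B$. The rival contradicts $y$ exactly on the flipped features of $A$ and the unflipped features of $B$. The event $c\in\mathcal C(W)$ implies $B\subseteq W$. Given any $W\supseteq B$, each feature of $B$ is independently masked with probability $p$ and flipped otherwise. Therefore
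\[
\mathbb E\bigl[2^{\delta(c)}\mid W\bigr]\le2^{|A\cap W|}(1+p)^{|B|}.
\]
Now condition only on $B\subseteq W$. The other features still belong to $W$ independently. The event $c\in\mathcal C(W)$ is preserved when a feature outside $B$ is removed from $W$: for the same $P$, the set $B$ still fits in $W\setminus P$, and no earlier rival starts to fit. The function $2^{|A\cap W|}$ is nondecreasing in $W$ and has mean $(1+p)^{|A|}$. Applying Harris's inequality and multiplying by $\Pr[B\subseteq W]$, we obtain
\[
\mathbb E\bigl[\mathbf 1_{c\in\mathcal C(W)}\,2^{\delta(c)}\bigr]
\le(1+p)^{k}\Pr[c\in\mathcal C(W)]
\le4^{\tau}\Pr[c\in\mathcal C(W)].
\]

Sum over all rivals and use \eqref{eq:count}:
\[
\mathbb E\sum_{c\in\mathcal C(W)}2^{\delta(c)}\le\ell^{17\tau}\,2^{4\tau}\le2^{\theta-2\tau}.
\]
By Markov's inequality, some $c\in\mathcal C(W)$ has $\delta(c)>\theta$ with probability at most $1/4$.\done

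\begin{lemma}\label{lem:success}
If the conclusions of Lemmas~\ref{lem:repair} and~\ref{lem:witness} hold, the trial succeeds.
\end{lemma}

\paragraph{Proof:}
Let $P_t$ be the set $P$ after round $t$, with $P_0=\emptyset$, and put $F_t=(W\cap[t])\setminus P_t$. We prove by induction on $t$ that
\begin{enumerate}
\item[(i)] $V\setminus F_t$ is sufficient, and
\item[(ii)] the first $t$ rounds make at most $17\ell\tau$ steps in total.
\end{enumerate}
A feature is kept only after $\ell$ steps in its round, so (ii) implies $|P_t|\le h$. Both claims hold for $t=0$. Assume that they hold for $t-1$.

\emph{Proof of (i).} If $t$ is kept, then $F_t=F_{t-1}$. Otherwise $F_t=Z_t$, and the round ended because there was no threat. If $V\setminus Z_t$ were not sufficient, Lemma~\ref{lem:witness} applied to $P_{t-1}$ would give a rival satisfying (T1) and (T2). This is a contradiction.

\emph{Proof of (ii).} By (i), the set $W\setminus F_t$ contains a repair $N$, and $|N|<8\tau$. Choose a sufficient set $S^*\subseteq(V\setminus W)\cup N$ with $|S^*|\le k$. Then $S^*\cap W\subseteq N$ and $S^*\cap F_t=\emptyset$.

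The rounds whose index lies in $N$ make at most $\ell|N|$ steps. Consider any other round $r\le t$. Since $P_t\cap[r-1]=P_{r-1}$, we have $Z_r\subseteq F_t\cup(W\cap\{r\})$. Hence $S^*\cap Z_r=\emptyset$.

Let $c$ be the threat used in a step of this round. By (F1) there is a feature $i\in S^*\cap B(c)$. Since $i\notin Z_r$, condition (T1) shows that $i\notin R$ at the start of the step. There are two cases.
\begin{itemize}
\item If $i$ is not flipped, then $c$ contradicts $y$ on $i$, and the step adds $i$ to $R$. This happens at most once for each $i\in S^*$.
\item If $i$ is flipped, then $i\in N$, and the step increments the counter of $i$. This happens at most $\ell$ times for each $i\in N$, since $i$ is in $R$ once its counter reaches $\ell$.
\end{itemize}
The first $t$ rounds therefore make at most $k+2\ell|N|\le17\ell\tau$ steps. This completes the induction.

At the end, $W\setminus F_n\subseteq P_n\subseteq R$. So $U\supseteq V\setminus F_n$, and $U$ is sufficient by (i).

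It remains to count the disclosed features. There are at most $17\ell\tau\le34k$ steps, and by (T2) each adds at most $\theta$ features because of a contradiction with $y$. Each step increments at most $k$ counters, so at most $17k\tau$ counters reach $\ell$. At most $17\tau$ features are kept. Thus
\[
|R\cup S|\le34k\theta+17k\tau+17\tau+k\le36k\theta,
\]
and the trial succeeds.\done

\paragraph{Proof of Theorem~\ref{thm:upper}:}
By Lemmas~\ref{lem:repair}--\ref{lem:success}, the success probability $\gamma_x$ of a trial lies in $[1/2,1]$ for every $x$. The explainer returns $\XP$ with probability $q_x(\XP)/\gamma_x$. By Lemma~\ref{lem:privacy}, this changes by a factor of at most $2(\ell+1)$ when one omitted feature changes.\done

\paragraph{Proof of Theorem~\ref{thm:main}:}
Part (a) follows from Theorem~\ref{thm:deletion}, Lemma~\ref{lem:threshold} and the bound $K(k,\lambda)\ge k$. The lower bound in (b) is Lemma~\ref{lem:lower}. For $\lambda<6$, the upper bound follows from Lemma~\ref{lem:tree}. For $6\le\lambda\le k+1$, take $\ell=\lfloor\lambda/2\rfloor-1$. Then $2\le\ell\le k$, $2(\ell+1)\le\lambda$ and $\ell\ge\lambda/4$. Hence $\tau\le8k/\lambda$, and Theorem~\ref{thm:upper} gives size $O(k^2\ln(2\lambda)/\lambda)$.\done

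\subsection{Algorithmic Complexity}

Let $\Delta$ be given by a Boolean circuit. Random deletion makes $n$ validity tests, exactly as deletion in a fixed order does.

A trial of Algorithm~\ref{alg:trial} makes at most $n\ell$ steps. Conditions (T1) and (T2) can be checked in polynomial time, and being a rival is a coNP property. If properties are ordered lexicographically, the first threat can therefore be found with polynomially many queries to a $\Sigma_2^{\mathrm P}$ oracle. So, given a bound $k\le n$ on the width, the explainer runs in expected polynomial time with such an oracle. This is the class for which \citet{sonna} show leakage detection to be complete.

The analysis uses only that rivals have at most $k$ literals, depend on $x$ only through $d$, and satisfy (F1) and (F2). Suppose that a model of width at most $k$ is given as a list of valid rules, each with at most $k$ literals, that together cover $X$. The listed rules for the other decisions can then serve as the rivals. Threats and sufficiency can both be checked by scanning the list, so the explainer runs in expected polynomial time without an oracle.

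\section{Discussion}

\subsection{Minimality and Privacy}

Minimal explanations have no redundant literals, but this does not make their omissions uninformative. Lemma~\ref{lem:char} shows why: each retained literal announces that the features not yet examined could not replace it. A secret random order limits what these announcements reveal, at no extra cost in solver calls. For explanations of size $k$, no other method has a better worst-case ratio.

Stronger protection has to be paid for by disclosure. In the models of Lemma~\ref{lem:lower}, many zeros play no logical role in the decision, yet leaving them out would signal their value. Theorem~\ref{thm:main} shows that these simple models are the worst case up to a logarithmic factor. For $\lambda=k^{\alpha}$ with $0\le\alpha\le1$, the optimal size is $k^{2-\alpha}$ within a factor $O(\log k)$. For any fixed $\varepsilon$, it is $\Theta(k^2)$.

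\subsection{Limitations and Future Work}

The guarantee covers omitted features only. It does not promise that a designated sensitive feature will be omitted, which is impossible when every valid explanation contains it. The explainer's randomness and running time must remain hidden. Our bound on the observer's odds assumes independent features. With correlated features, Definition~\ref{def:private} still holds, but it does not limit inference through proxies.

The results are theoretical and worst-case. The constants in Theorem~\ref{thm:upper} have not been optimized, so it improves on the size $k^2$ only when $\lambda$ exceeds a large absolute constant. That theorem concerns one explanation over Boolean features; the guarantee for sessions is proved only for random deletion.

Two questions remain open. The first is whether the factor $\ln(2\lambda)$ can be removed. The second is whether the upper bound in Theorem~\ref{thm:main}(b) holds when every individual merely has \emph{some} explanation of size at most $k$. This hypothesis is equivalent to ours for binary decisions that are monotone, in either direction, in each feature, such as linear classifiers. In general it is weaker.

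\section{Conclusion}

We have determined, up to a logarithmic factor, how many literals an exact explanation needs in the worst case to protect the features that it omits. For models of width at most $k$ on Boolean features, a secret deletion order achieves likelihood ratio $k+1$ with minimal explanations. A smaller ratio $\lambda$ can require $k^2/(8\lambda)$ literals, and $O(k^2\ln(2\lambda)/\lambda)$ always suffice. When the decisions themselves may not change, this quantifies the conflict between transparency and privacy described by \citet{sonna}.

\end{document}
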